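# Dual Principal Component Pursuit Needs No Initial Angle

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) computes a normal vector to a subspace from data corrupted by outliers by solving a sequence of linear programs. Its guarantees require the initial vector to make a large enough angle with the subspace, and its continuous counterpart never leaves the subspace if started there. We show that on Gaussian data no angle condition is needed. For any fixed outlier ratio, $D\log^{O(1)}D$ points of $\mathbb R^D$ suffice for the recursion to reach an exact normal, with high probability, from any prescribed initial vector, even one inside the subspace. For a hyperplane, earlier conditions need at least of the order of $D^2$ points to cover a random initial vector. We also determine the number of linear programs up to a bounded additive term. The proof compares the entire sequence of linear programs with a system in which the data points evolve independently.

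## 1. Introduction

Suppose that some columns of $\tilde{\mathcal X}\in\mathbb R^{D\times L}$, the inliers, lie in an unknown subspace $\mathcal V$, while the others are outliers. Tsakiris and Vidal [1] proposed to look for a vector orthogonal to $\mathcal V$ by solving

$$\min_b\|\tilde{\mathcal X}^\top b\|_1\quad\text{s.t.}\quad\|b\|_2=1.\tag{1}$$

They approach this non-convex problem through the linear programs

$$n_k\in\operatorname*{argmin}_{b^\top\hat n_{k-1}=1}\|\tilde{\mathcal X}^\top b\|_1,\qquad k=1,2,\dots,\tag{2}$$

where a hat denotes normalization to unit length. This recursion also appears in Späth and Watson [2].

Two results of [1] concern the angle $\phi_0$ between $n_0$ and $\mathcal V$. When the data are replaced by uniform measures, the recursion succeeds provided that $\phi_0>0$. For finite data, it succeeds provided that $\phi_0$ exceeds a threshold $\phi_0^*$ that measures the irregularity of the sample. Yet in the experiments of [1, Fig. 1(c,d)], random initial vectors often violate this condition and succeed anyway.

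In this paper we ask what the recursion does below the threshold. We find that the irregularity of the sample helps there. It acts as an almost constant force, which pushes the iterates out of $\mathcal V$ even when $\phi_0=0$. The difficulty is that every linear program reuses the same data, and its solution jumps between vertices as the data vary. We handle this with a comparison inequality for the whole run (Lemma 6).

## 2. Problem Formulation

### 2.1. Data Model

Let $\mathcal V$ have dimension $d\ge1$ and codimension $c=D-d\ge1$, and let $\pi_{\mathcal V},\pi_\perp$ be the projections onto $\mathcal V,\mathcal V^\perp$. There are $N$ inliers and $M$ outliers, with $L=N+M$ and $\gamma=M/N$. The data points are $w_ia_i$, where the weights $w_i\in[1,2]$ are fixed and the $a_i$ are independent, with

$$a_i\sim\mathcal N(0,\pi_{\mathcal V})\ \text{ for inliers},\qquad a_i\sim\mathcal N(0,I_D)\ \text{ for outliers}.$$

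Let $A$ have rows $a_i^\top$, write $|\cdot|$ for the Euclidean norm, and put

$$\beta=\frac{\sum_{\rm in}w_i}{\sum_{\rm out}w_i},\qquad\kappa=\sqrt{2/\pi},\qquad K=\kappa\sum_{\rm out}w_i .$$

For $d\ge D/4$, the weights $\sqrt{D/d}$ on inliers and $1$ on outliers give the usual model in which all points have the same mean square norm. Unit-norm data are discussed in Section 5.

### 2.2. Conceptual Formulation

Let $\phi_k$ be the angle between $n_k$ and $\mathcal V$.

**Problem 1** *If $n_0$ is chosen independently of the data, how large must $\phi_0$ be for (2) to reach $\mathcal V^\perp$?*

**Problem 2** *How many linear programs does this take?*

### 2.3. Computational Formulation

A row is *active* at $b\neq0$ if $a_i^\top b=0$, and $b$ is a *vertex* if its active rows span $b^\perp$. Almost surely, every vertex outside $\mathcal V^\perp$ has exactly $D-1$ active rows. A *run* is any sequence of vertex solutions of (2), such as the simplex method produces.

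A *multiplier* at $b$ is a vector $z\in\mathbb R^L$ with $|z_i|\le w_i$ for all $i$ and $z_i=w_i\operatorname{Sign}(a_i^\top b)$ on inactive rows. By optimality, each $n_k$ with $k\ge1$ has a multiplier $z_k$ such that

$$A^\top z_k\ \text{ is a positive multiple of }\ n_{k-1}.\tag{3}$$

## 3. Related Work

### 3.1. Initialization in Robust Subspace Recovery

Consider a hyperplane, random data and a fixed $\gamma$. A random $n_0$ has $\phi_0$ of order $D^{-1/2}$. The threshold in [1, Theorem 4] is at least of order $(D/L)^{1/4}$, so it covers such a vector only when $L$ is at least of order $D^3$. The journal version of [1] is [3].

Zhu et al. [4] confine the non-normal critical points of (1) to a band around $\mathcal V$, and they prove convergence of (2) and of a subgradient method from outside such a band. Its width is at least of order $(D/L)^{1/2}$, so a random start needs $L$ of order $D^2$. Giampouras et al. [5] use several random starts of the subgradient method to handle an unknown codimension. Lerman et al. [6] prove that a reweighted least squares method converges from every initialization, under a deterministic condition that again needs $L$ of order $D^2$ in this example. We know of no guarantee for (2) with $n_0\in\mathcal V$, at any sample size.

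### 3.2. Connections with Iterations on Gaussian Data

Random initialization was analyzed for gradient descent in phase retrieval by Chen et al. [7], using the smoothness of the iteration. Gaussian conditioning [8] describes first-order methods by independent scalar processes with memory terms, and our decoupled system has this familiar form. Such descriptions have been extended to smooth, strongly convex subproblems [9] and to iterated linear programs for the binary perceptron [10].

Closest in spirit to our argument is Panahi [11], who views a first-order trajectory as a zero of a Gaussian field and compares it with a surrogate built from triangular factors. The Kac–Rice formula has been used to locate empirical minimizers [12], including through the active sets of nonsmooth losses [13]. We apply it to a whole run. This gives accuracy $o(L^{-1/2})$ per normal coordinate over a growing number of linear programs, which is what a start inside $\mathcal V$ requires.

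## 4. Theoretical Analysis

We first examine the continuous recursion and then state our results. The proofs are in Section 6.

### 4.1. The Continuous Recursion

The expected objective is $K(|b|+\beta|\pi_{\mathcal V}b|)$. Outside $\mathcal V^\perp$, its gradient is

$$F(b)=K\big(\hat b+\beta\,\widehat{\pi_{\mathcal V}b}\big),$$

and we extend $F$ by setting $\hat0=0$. For this objective, and while $\phi_k<\pi/2$, the optimality condition gives

$$\tan\phi_{k-1}=\frac{\sin\phi_k}{\cos\phi_k+\beta}.\tag{4}$$

Thus a small angle is multiplied by about $1+\beta$ at each step, and a zero angle remains zero.

### 4.2. The Discrete Recursion

Put $\ell=(\gamma+\gamma^{-1})\log L$.

**Theorem 1** *There are absolute constants $p,C$ with the following property. Fix any $n_0\ne0$. With probability at least $1-\ell^p(D/L)^{1/4}$, every run satisfies $n_k\in\mathcal V^\perp$ for all $k\ge C(1+\gamma)\log L$.*

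To interpret this, fix $\gamma$, however large. The failure probability tends to zero as $D\to\infty$ with $L=D(\log D)^{4p+1}$. For a hyperplane this sample size is optimal up to logarithms, since $D-1$ inliers are needed just to span $\mathcal V$. Note that $n_0$ is fixed before the data are drawn. The theorem does not exclude bad initial vectors that depend on the data.

Let $k_*$ be the first $k$ with $n_k\in\mathcal V^\perp$.

**Theorem 2** *Let $L\to\infty$ with $\gamma$ bounded away from $0$ and $\infty$, and with $\ell^p(D/L)^{1/4}\to0$. Then, for any sequence of prescribed initial vectors,*

$$k_*=\frac{-\log\big(\sin\phi_0+\sqrt{c/L}\big)}{\log(1+\beta)}+O_P(1),\tag{5}$$

*where $O_P(1)$ is bounded in probability, uniformly over runs.*

So the finite sample acts like an additional initial angle of $\sqrt{c/L}$. For example, take a hyperplane, equal weights and $50\%$ outliers. A random start needs $\frac12\log_2D+O_P(1)$ linear programs, and a start inside the hyperplane needs $\frac12\log_2L+O_P(1)$.

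## 5. Dual Principal Component Pursuit from an Arbitrary Vector

One successful run determines $\mathcal V$, without knowledge of $d$. Its output is orthogonal to all inliers and, almost surely, to exactly $c-1$ outliers, which are linearly independent modulo $\mathcal V$. When $N>d$, the inliers are therefore the active points that lie in the span of the other active points.

Theorem 1 also applies to uniformly distributed unit-norm inliers and outliers with $d\ge D/2$, after each point is multiplied by an independent chi variable with $r=\lceil D/2\rceil$ degrees of freedom. Indeed, a uniform unit vector of $\mathbb R^n$, $n\ge r$, then becomes a standard Gaussian vector times the square root of an independent $\operatorname{Beta}(\frac r2,\frac{n-r}2)$ variable. These factors all lie in $[\frac12,1]$ except with probability $2Le^{-D/C}$, and we may condition on them and double them. We do not prove the theorem for unit-norm data without this rescaling.

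## 6. Proofs

Put

$$\delta=\sqrt{D/L},\qquad\sigma=\sqrt{c/L},\qquad\lambda=1+\beta,\qquad T=\lfloor\ell^2\rfloor .$$

The letter $C$ denotes absolute constants. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le\ell^CY$. Theorem 1 is vacuous unless $\delta^{1/2}\le\ell^{-p}$, so we assume this. The constant $p$ is chosen last. Hence $L$ is large, and every $\tilde O(\delta^{1/2})$ term is smaller than any required power of $1/\ell$. Note that $1/\ell\le\beta\le\ell$ and $L\lesssim K\le2M$.

"With high probability" (w.h.p.) means with probability $1-O(1/L)$. Once established, such an event is assumed to hold in later statements about runs. We set $z_0=(w_i\operatorname{Sign}(a_i^\top n_0))_i$.

We use the following consequence of Bernstein's inequality and a $\frac12$-net. Suppose that at most $L$ independent vectors $X_i\in\mathbb R^r$ satisfy $\mathbb E|y^\top X_i|^s\le\theta C^ss!$ for all unit $y$ and all integers $s\ge2$. Then

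$$\Pr\Big(\Big|\sum_i(X_i-\mathbb EX_i)\Big|>C\big(\sqrt{L\theta x}+x\big)\Big)\le2\cdot5^re^{-x}.\tag{6}$$

### 6.1. Uniform Estimates

This subsection is in the spirit of [1, 4].

**Lemma 1** *W.h.p., $\|A\|\le3\sqrt L$, and the following hold for every vertex $b$ and every multiplier $z$ at $b$.*

*(a) $\pi_\perp(A^\top z-F(b))=\tilde O(L\delta)$. If $b\notin\mathcal V^\perp$, the same holds without $\pi_\perp$.*

*(b) If $b,n_0\notin\mathcal V^\perp$, and both $\angle(b,n_0)$ and $\angle(\pi_{\mathcal V}b,\pi_{\mathcal V}n_0)$ are at most $\theta$, then*

$$A^\top(z-z_0)=F(b)-F(n_0)+\tilde O\big(L\delta\sqrt\theta+L\delta^2\big).$$

*Proof.* Standard Gaussian operator norm bounds give $\|A\|\le3\sqrt L$, and also $\|A_S\|\lesssim\sqrt D$ for all sets $S$ of $D-1$ rows.

Fix $S$ and condition on its rows. If they are linearly independent, they determine $\pm\hat b$. Almost surely no other row is active, except for inliers when $b\in\mathcal V^\perp$, and these do not contribute to $\pi_\perp A^\top z$. Apply (6) to the rows outside $S$, with $x=CD\log L$.

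For (a), use $X_i=w_i\operatorname{Sign}(a_i^\top b)a_i$ and $\theta=1$. For (b), use the difference of this vector and the corresponding one for $n_0$. The two signs differ with probability at most $\theta/\pi$. This event depends only on the direction of a planar projection of $a_i$, so the moment condition holds.

The rows of $S$ and their omitted means contribute $\tilde O(D)=\tilde O(L\delta^2)$. A union bound over $S$ finishes the proof. ∎

By (3) and Lemma 1(a), there is $\eta=\ell^{p_0}\delta$, with $p_0\ge0$ absolute, such that whenever $\phi_k<\pi/2$,

$$\tan\phi_{k-1}=\frac{\sin\phi_k+e}{\cos\phi_k+\beta+e'},\qquad|e|,|e'|\le\eta.\tag{7}$$

Put $\tau=12\ell^2\eta$.

**Lemma 2** *If $\tan\phi_{k-1}\ge\tau$, then $\tan\phi_k\ge(1+\beta/4)\tan\phi_{k-1}$. If $\tan\phi_{k-1}>4/\beta$, then $\phi_k=\pi/2$.*

*Proof.* Suppose that $\phi_k<\pi/2$. Since $\eta\le\min(1,\beta/2)$, equation (7) bounds $\tan\phi_{k-1}$ both by $4/\beta$ and by $\tan\phi_k/(1+\beta/2)+2\eta/\beta$. The claims follow because $\tau\ge\eta(8+4\beta)/\beta^2$. ∎

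It remains to show that the threshold $\tau$ is reached. Assume through Section 6.4 that $\tan\phi_0<\tau$. Call a step $k\in\{1,\dots,T\}$ *early* if $\tan\phi_j<\tau$ for all $j<k$.

Choose orthonormal coordinates $\mathbb R\times\mathbb R^{d-1}\times\mathbb R^c$ in which the first axis points along $\pi_{\mathcal V}n_0$ and the last block is $\mathcal V^\perp$. Split $A=[\alpha\ B\ G]$ accordingly. The inlier rows of $G$ are zero. Rescale $n_0$ to $b_0=(1,0,t_0)$.

**Lemma 3** *For every early $k$, the vector $n_k$ is a positive multiple of some $b_k=(1,x_k)=(1,v_k,t_k)$ with $|x_k|\lesssim\delta$. Moreover,*

$$A^\top z_k=\mu_kb_{k-1},\qquad\mu_k=K\lambda(1+\tilde O(\delta)),\tag{8}$$

$$A^\top(z_k-z_0)=K(0,\lambda v_k,t_k-t_0)+\tilde O(L\delta^{3/2}).\tag{9}$$

*Proof.* If $n_k\in\mathcal V^\perp$, then $|\pi_\perp A^\top z_k|\ge K/2$ and $|A^\top z_k|\le6L$. This gives $\sin\phi_{k-1}\ge K/(12L)>\tau$, which is impossible.

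So (7) applies and yields $\sin\phi_k\lesssim\delta$. Lemma 1(a) now gives $A^\top z_k=K\lambda\hat n_k+\tilde O(L\delta)$, and hence $|\hat n_k-\hat n_{k-1}|\lesssim\delta$ by (3). Summing over at most $T$ steps proves the first claim and (8). Finally, $F(b_k)=K(\lambda,\lambda v_k,t_k)+\tilde O(L\delta^2)$, so Lemma 1(b) gives (9). ∎

The error in (9) scales with the ambient dimension. The main step is to replace one factor $\delta$ by a much smaller quantity in the last block. Write $\bar t_k=\max_{0\le j\le k}|t_j|$.

**Proposition 1** *W.h.p., every early step of every run satisfies*

$$|G^\top(z_k-z_0)-K(t_k-t_0)|\lesssim L\delta^{1/2}(\sigma+\bar t_k).\tag{10}$$

If $D\le\ell^{10}c$, then $\delta\lesssim\sigma$, and (10) follows from (9). **In Sections 6.2–6.4 we therefore assume $D>\ell^{10}c$.**

### 6.2. Nondegeneracy of the Early Steps

For the first $k$ steps of a run, let $S_j$ be the active set of $b_j$, and put

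$$Z=[z_1\cdots z_k],\qquad\rho_j=\operatorname{dist}\big(v_j,\operatorname{Span}(v_1,\dots,v_{j-1})\big).$$

Let $Z^\circ$ consist of the rows of $Z$ indexed by outliers outside $S_1\cup\dots\cup S_k$.

**Lemma 4** *W.h.p., for every early $k$ and all $0\le l<j\le k$,*

$$|v_j-jv_1|\lesssim\delta^{3/2},\qquad|v_j-v_l|\gtrsim\delta,\qquad s_{\min}(Z^\circ)^2\gtrsim L\delta,$$

*where $s_{\min}$ is the least singular value.*

*Proof.* The middle blocks of (8) and (9) give

$$v_j-v_{j-1}=-\frac{B^\top z_0}{K\lambda}+\tilde O(\delta^{3/2}).$$

Since $z_0$ is independent of $B$, w.h.p. $|B^\top z_0|\ge\sqrt{LD}/4$. This proves the first two claims.

For the third, fix $S_1,\dots,S_k$ and condition on their rows. These determine the $x_j$, which we may assume have norm at most $1/10$ and pairwise distances at least $\delta'\gtrsim\delta$. At least $M/2$ independent outliers remain. Write one of them as $(\alpha,a')$, and let $s_j=\operatorname{Sign}(\alpha+a'^\top x_j)$.

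Given a unit $y\in\mathbb R^k$, choose $j$ with $y_j^2\ge1/k$. With probability at least $1/2$ over $a'$, we have $|a'^\top x_j|\le1$ and $|a'^\top(x_l-x_j)|\ge\delta'/(4k)$ for all $l\ne j$. The step function $\alpha\mapsto y^\top s$ jumps by $2y_j$ at $-a'^\top x_j$. It therefore has modulus at least $|y_j|$ on an adjacent interval of length $\delta'/(4k)$. Hence $\mathbb E(y^\top s)^2\gtrsim\delta$.

The matrix Chernoff bound [14] states that a sum of independent positive semidefinite $k\times k$ matrices of norm at most $k$, whose mean is $\succeq\mu I$, is $\succeq\frac\mu2I$ except with probability $ke^{-\mu/(8k)}$. Apply it to the matrices $ss^\top$, with $\mu\gtrsim L\delta$. There are only $L^{TD}=\exp(\tilde O(L\delta^2))$ choices of the sets, so a union bound applies. ∎

We also need a crude lower bound on $\rho_k$.

**Lemma 5** *There is an absolute $C_0$ such that w.h.p. the following holds for every early $k$. If $\rho_j\ge1/L$ for $j<k$, and at most $D/4$ rows belong to two or more of $S_1,\dots,S_{k-1}$, then $\rho_k\ge L^{-C_0T}$.*

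*Proof.* Let $\epsilon=L^{-C_0T}$. Consider the tuples $(x_1,\dots,x_k)$ of points of the unit ball for which $\rho_j\ge1/L$ and $|v_k-v_j|\ge1/L$ for all $j<k$, but $\rho_k<\epsilon$.

Confine each $x_j$, $j<k$, to one of $(C/\epsilon)^{D-1}$ cells of diameter $\epsilon$. Since $s_{\min}([v_1\cdots v_{k-1}])\ge L^{-CT}$, the point $x_k$ is then within $L^{CT}\epsilon$ of a fixed subspace of dimension at most $T+c$. It can be confined to one of $(C/\epsilon)^{T+c}$ cells of diameter $L^{CT}\epsilon$. In each resulting cell, choose a representative tuple $b_j'=(1,x'_j)$ of the same kind.

Fix a cell and the sets $S_j$. A run in this cell has $|a_i^\top b'_j|\le3\sqrt L\,\epsilon$ for $i\in S_j$ and $j<k$. For each row, impose these constraints in order of $j$. The conditional standard deviations are at least $1/L$, so each constraint has conditional probability at most $L^2\epsilon$.

At least $D/2$ rows of $S_k$ belong to at most one earlier set. For these rows, the conditional standard deviation of $a_i^\top b_k'$ is at least $1/(2L)$, while $|a_i^\top b'_k|\le L^{CT}\epsilon$.

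Summing over cells and sets, the powers of $\epsilon$ from the first $k-1$ steps cancel. The total probability is at most $L^{CTD}\epsilon^{D/2-T-c}\le L^{CTD}\epsilon^{D/4}$, with $C$ independent of $C_0$. Take $C_0$ large. ∎

### 6.3. Comparison with Independent Rows

Fix $k\le T$, and put $m=d-1-k$ and $q=k+c$, so that $m+q=D-1$. Call the first $k$ steps of a run *nondegenerate* if $\|A\|\le3\sqrt L$, $s_{\min}(Z^\circ)\ge\sqrt m$, and $|x_j|\le\frac12$ and $\rho_j\ge L^{-C_0T}$ for all $j\le k$.

Write $[v_1\cdots v_k]=QU$, where $Q$ has orthonormal columns and $U=[u_1\cdots u_k]$ is upper triangular with diagonal $\rho_j$. Set $u_0=0$. Let $R^\circ$ be the upper triangular matrix with positive diagonal for which $ZR^\circ/\sqrt m$ has orthonormal columns. Then $\|R^\circ\|\le1$ and $R^\circ_{jj}\ge1/L$. The *record* of these steps is

$$(U,t,R^\circ,\alpha,G,Z,S),\qquad t=(t_1,\dots,t_k),\quad S=(S_1,\dots,S_k).$$

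We now define a *decoupled system*. Its parameters $(U,t,R)$ are deterministic, with $U,R$ upper triangular with positive diagonals. Put $\chi=RU$. Independently for each row, draw $\alpha\in\mathbb R$ and $g\in\mathbb R^c$ as in $A$, together with $\xi\sim\mathcal N(0,I_k)$. Suppressing the row index, set

$$h_j=\alpha+\xi^\top u_j+g^\top t_j,\qquad z_j=\operatorname{clip}_{[-w,w]}\Big(\frac{h_j-\sum_{1\le l<j}\chi_{lj}z_l}{\chi_{jj}}\Big).\tag{11}$$

The row belongs to $S_j$ if $|z_j|<w$. This produces a random record $(U,t,R,\alpha,G,Z,S)$, whose law we denote by $\mathbb Q_{U,t,R}$.

**Lemma 6** *Let $\mathcal B$ be a semialgebraic set of records with all $|S_j|=D-1$. Let $\mathcal B^+$ consist of the records obtained from those in $\mathcal B$ by changing the entries of $R$ and $Z$ by at most $3L^{-6}$. The probability that some run has nondegenerate first $k$ steps with record in $\mathcal B$ is at most*

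$$L^{CT^2(T+c)}\sup_{U,t,R}\mathbb Q_{U,t,R}(\mathcal B^+).\tag{12}$$

The prefactor is at most $\exp(\ell^8c)$. The proof produces factors that are exponential in $D$, and the point is that they cancel.

*Proof.* **Step 1: counting runs.** Fix the sets $S_j$ and the entries $\pm w_i$ of each $z_j$ outside $S_j$, in such a way that $Z^\circ$ has rank $k$. The remaining unknowns $\vartheta=(x_j,z_{j,S_j})_{j\le k}$ solve the square system $\Phi(\vartheta)=0$ given by

$$A_{S_j}b_j=0,\qquad\big([B\ G]-\alpha x_{j-1}^\top\big)^\top z_j=0,\qquad j\le k.$$

The Jacobian is block triangular, with absolute determinant

$$J=\prod_j\big|\det[B\ G]_{S_j}\big|\,\big|\det([B\ G]-\alpha x_{j-1}^\top)_{S_j}\big|.$$

For a nondegenerate run, $J\ne0$. Indeed, the kernel of $A_{S_j}$ is spanned by $b_j$, which has first coordinate $1$ and satisfies $b_j^\top b_{j-1}>0$.

On the open set where the $v_j$ are linearly independent, $\Phi(\vartheta)$ is a surjective linear function of the Gaussian entries of $A$. The rows in $\bigcup S_j$ can produce any values of the first group of equations, and the remaining outlier rows can then produce any values of the second. The Kac–Rice formula [15, Chapter 6], which here is an instance of the coarea formula, gives for Borel $f\ge0$

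$$\mathbb E\sum_{\Phi(\vartheta)=0,\ J\ne0}f(\vartheta,A)=\int\mathbb E\big[\delta_0(\Phi(\vartheta))\,J\,f(\vartheta,A)\big]\,d\vartheta.\tag{13}$$

Here $\delta_0$ is the Dirac measure. The integrand is the density of $\Phi(\vartheta)$ at zero times the conditional expectation of $Jf$.

**Step 2: integrating out the unused directions.** For fixed $\vartheta$, complete $Q$ to an orthogonal matrix $[Q\ Q_\perp]$. The matrices $Y=BQ$ and $H=BQ_\perp$ are independent standard Gaussian matrices, with $k$ and $m$ columns. Put

$$r_j=\alpha+Yu_j+Gt_j,\qquad E_j=[\,Y-\alpha u_{j-1}^\top\ \ \ G-\alpha t_{j-1}^\top\,].$$

The equations become

$$r_{j,S_j}=0,\qquad E_j^\top z_j=0,\qquad H^\top Z=0.$$

We take for $f$ the indicator of the following conditions: the signs of $r_j$ and $z_j$ agree outside $S_j$; $|z_{j,i}|\le w_i$; the record lies in $\mathcal B$; and nondegeneracy holds, with its norm bound weakened to $\|[Y\ G]\|\le3\sqrt L$. These conditions involve neither $H$ nor $Q$.

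The density of $H^\top Z$ at zero is $(2\pi)^{-km/2}\det(Z^\top Z)^{-m/2}$. Each of the $2k$ factors of $J$ has the form

$$|\det[E\ H_{S_j}]|=\operatorname{vol}(E)\,|\det(W^\top H_{S_j})|.$$

Here $E$ is $[Y\ G]_{S_j}$ or $(E_j)_{S_j}$, $\operatorname{vol}(E)=\det(E^\top E)^{1/2}$, and $W$ has $m$ orthonormal columns orthogonal to those of $E$.

Given $H^\top Z=0$, the columns of $W^\top H_{S_j}$ are i.i.d. centered Gaussian vectors with covariance $\preceq I$. The squared determinant of a standard $m\times m$ Gaussian matrix is a product of independent chi-square variables with $1,\dots,m$ degrees of freedom. Its $k$-th moment is thus at most $\prod_{i\le m}(i+2k)^k\le(m!\,L^{2k})^k$. By Hölder's inequality, on the support of $f$,

$$\mathbb E_H[J\mid H^\top Z=0]\le L^{Ckq}(m!)^k\prod_j\operatorname{vol}\big((E_j)_{S_j}\big).$$

Next, integrate out $Q$. Successive polar coordinates replace $\prod_jdv_j$ by $\prod_j|\mathbb S^{d-1-j}|\rho_j^{d-1-j}\,dU$. We have $\rho_j^{d-1-j}\le\rho_j^m$. Since $m$ is large, $|\mathbb S^{d-1-j}|\le|\mathbb S^{m-1}|\le m(2\pi e/m)^{m/2}$. Stirling's bound then gives

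$$|\mathbb S^{d-1-j}|\,(2\pi)^{-m/2}\,m!\le L^2(m/e)^{m/2}.$$

Finally, use the coarea formula to integrate over the $z_{j,S_j}$ first. It turns $\operatorname{vol}((E_j)_{S_j})\,\delta_0(E_j^\top z_j)\,dz_{j,S_j}$ into $m$-dimensional volume on the slice $\Sigma_j$ of the box $\prod_{i\in S_j}[-w_i,w_i]$ cut out by $E_j^\top z_j=0$. Points where $(E_j)_{S_j}$ is rank deficient contribute nothing.

Altogether, (13) is at most

$$L^{Ckq}\int dU\,dt\ \mathbb E_{\alpha,G}\int dY\prod_j\delta_0(r_{j,S_j})\int_{\Sigma_1\times\dots\times\Sigma_k}\Gamma f,\tag{14}$$

where, with $\psi$ denoting the standard Gaussian density,

$$\Gamma=\psi(Y)\,(m/e)^{km/2}\det(Z^\top Z)^{-m/2}\prod_j\rho_j^m.$$

**Step 3: completing the square.** On the slices, $Y^\top z_l$ is a multiple of $u_{l-1}$, whose entries of index at least $l$ vanish. So column $j$ of $Y$ is orthogonal to $z_1,\dots,z_j$, and hence to column $j$ of $ZR^\circ$. Therefore

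$$\|Y+ZR^\circ\|_F^2=\|Y\|_F^2+km.$$

Also $\prod_jR^\circ_{jj}=m^{k/2}\det(Z^\top Z)^{-1/2}$. We obtain the identity

$$\Gamma=\psi(Y+ZR^\circ)\prod_j(\rho_jR^\circ_{jj})^m.\tag{15}$$

**Step 4: removing the coupling between rows.** Let $\epsilon=L^{-6}$. Round the entries of $R^\circ$ up to multiples of $\epsilon$. This leaves at most $L^{7k^2}$ possible matrices $R$. The rounding, together with any change of at most $3\epsilon$ in the entries of $Z$, changes $\psi(Y+ZR^\circ)$ by a factor of at most $2$. It also moves a record of $\mathcal B$ into $\mathcal B^+$.

To remove the slice $\Sigma_j$, let $y$ range over the $q$-dimensional unit ball orthogonal to it. The map $(z,y)\mapsto(1-\epsilon)z+\epsilon y$ is injective and has Jacobian $(1-\epsilon)^m\epsilon^q$. It takes values in the box, because $w_i\ge1$, and it moves each entry by at most $3\epsilon$. Averaging over $y$ therefore replaces the slice by the whole box, at a cost of $L^{Cq}$.

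Thus (14) is at most

$$L^{Ckq}\sum_R\int dU\,dt\prod_j(\rho_jR_{jj})^m\ \mathbb E_{\alpha,G}\int\psi(Y+ZR)\,1_{\mathcal B^+}\prod_j\big[\delta_0(r_{j,S_j})\,dz_{j,S_j}\big]\,dY.\tag{16}$$

Here we retain the box constraints, the sign conditions outside $S_j$, and the bounds on $(U,t)$.

**Step 5: changing variables.** In each row put $\xi=y+R^\top z$, where $y,z\in\mathbb R^k$ are the rows of $Y,Z$. In the notation of (11),

$$r_j=h_j-\sum_{1\le l\le j}\chi_{lj}z_l.$$

Since $\chi_{jj}>0$, the requirement that either $r_j=0$ and $|z_j|\le w$, or $r_j\neq0$ and $z_j=w\operatorname{Sign}(r_j)$, has the unique solution (11). Hence the change of variables is injective, and different choices of active sets and signs have disjoint images up to null sets.

The change of variables is triangular in $j$. At an inactive step, $dy_j=d\xi_j$. At an active step,

$$\delta_0(r_j)\,dy_j\,dz_j=\frac{dz_j}{\rho_j}=\frac{d\xi_j}{\rho_jR_{jj}}.$$

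Each step has $m+q$ active rows. Summing (16) over the active sets and signs therefore gives at most

$$L^{Ckq}\sum_R\int\prod_j(\rho_jR_{jj})^{-q}\ \mathbb Q_{U,t,R}(\mathcal B^+)\,dU\,dt.$$

The domain of $(U,t)$ has volume at most $1$, and $\rho_jR_{jj}\ge L^{-C_0T-1}$. This proves (12). ∎

### 6.4. Proof of Proposition 1

Put $\rho_*=\ell^{-p_1}\delta^{3/2}\ge1/L$. The absolute constants $p_1$ and then $p_2$ are chosen below. Call an early step $k$ *good* if

- (G1) $\rho_k\ge\rho_*$;
- (G2) at most $D/4$ rows belong to two or more of $S_1,\dots,S_k$;
- (G3) the left side of (10) is at most $\ell^{p_2}L\delta^{1/2}(\sigma+\bar t_k)$.

Suppose that $k$ is the first early step of a run that is not good. By Lemmas 3–5, the first $k$ steps are nondegenerate. Since $\|R^\circ\|=\sqrt m/s_{\min}(Z)$ and $R^\circ_{11}=\sqrt m/|z_1|$, their record satisfies

$$\begin{gathered}|u_j|+|t_j|\lesssim\delta,\qquad|u_j-u_l|\gtrsim\delta\ \ (l\ne j),\qquad|u_j-ju_1|\lesssim\delta^{3/2},\\ \|R\|\lesssim\delta^{1/2},\qquad R_{11}\lesssim\delta.\end{gathered}\tag{17}$$

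The implied constants do not depend on $p_1,p_2$.

Let $\mathcal B$ be the set of records that satisfy (17), $\|G\|\le3\sqrt L$, $|S_j|=D-1$ for all $j$, and $\rho_j\ge\rho_*$ for $j<k$, and that violate one of (G1)–(G3). Records in $\mathcal B^+$ have the same properties, with the bounds on $R$ doubled and the threshold in (G3) halved. By Lemma 6 and a union bound over $k$, it suffices to show that $\mathbb Q(\mathcal B^+)\le\exp(-\ell^9c/2)$ for all such parameters. From now on we work in the decoupled system.

Column $j$ of $\chi$ is

$$Ru_j=j\rho_1R_{11}e_1+R(u_j-ju_1).$$

So (17) gives

$$\bar\chi:=2\max_j\sum_l|\chi_{lj}|\lesssim\delta^2 .$$

Consider one row, and let $\mathcal F_j$ be generated by $\alpha,g,\xi_1,\dots,\xi_{j-1}$. The variable $h_j^\circ=h_j-\rho_j\xi_j$ is $\mathcal F_j$-measurable and has density at most $(2\pi)^{-1/2}$. If $\psi_\rho$ is the density of $\mathcal N(0,\rho^2)$, then

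$$\mathbb Q(\text{active at }j\mid\mathcal F_j)=\chi_{jj}\int_{-w}^w\psi_{\rho_j}\Big(h_j^\circ-\sum_{l<j}\chi_{lj}z_l-\chi_{jj}s\Big)\,ds.\tag{18}$$

The argument of $\psi_{\rho_j}$ is always within $\bar\chi$ of $h_j^\circ$.

**Failure of (G1).** We have $\int\sup_{|s|\le\bar\chi}\psi_\rho(x-s)\,dx\le1+\bar\chi/\rho$. So (18) bounds the probability of being active at $k$ by $2R_{kk}(\rho_k+\bar\chi)$. If $\rho_k<\rho_*$ and $p_1$ is large, this is at most $\delta^2/100$. The expected size of $S_k$ is then at most $D/100$. By Chernoff's bound, $|S_k|=D-1$ has probability at most $e^{-D/2}$.

**Failure of (G2).** A row active at both $j$ and $l$ has $|h_j|,|h_l|\le\bar\chi$. The difference $h_j-h_l$ is independent of $\alpha$ and has standard deviation $\gtrsim\delta$. So this event has probability $\lesssim\bar\chi^2/\delta\lesssim\delta^3$. Summed over pairs, this is at most $\delta^2/100$. Chernoff's bound again gives failure probability at most $e^{-D/2}$.

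**Failure of (G3).** We may now assume that $\rho_j\ge\rho_*$ for all $j\le k$. Put $\nu=\bar\chi/\rho_*\lesssim\delta^{1/2}$, and consider an outlier row. From (18),

$$\frac{\mathbb Q(\text{active at }j\mid\mathcal F_j)}{\chi_{jj}}\le\frac2{\rho_*},\qquad\frac{\mathbb Q(\text{active at }j)}{\chi_{jj}}=w\kappa+\tilde O(\delta^{1/2}).\tag{19}$$

For the second estimate, replacing the argument in (18) by $h_j^\circ$ costs $O(\bar\chi\|\psi'_{\rho_j}\|_1)=O(\nu)$ in expectation. Moreover, $\mathbb E\psi_{\rho_j}(h_j^\circ)$ is the density of $h_j$ at zero, which is $\kappa/2+\tilde O(\delta^2)$.

Each $z_j$ with $j\ge1$ is Lipschitz in $g$, and almost everywhere

$$\nabla_gz_j=\frac{1_{\text{active at }j}}{\chi_{jj}}\Big(t_j-\sum_{l<j}\chi_{lj}\nabla_gz_l\Big).$$

The gradients on the right are $\mathcal F_j$-measurable. By (19),

$$\mathbb E|\nabla_gz_j|\le2\bar t_k+\nu\max_{l<j}\mathbb E|\nabla_gz_l|,$$

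so all these expectations are at most $4\bar t_k$. Gaussian integration by parts and (19) now give

$$\mathbb E[gz_k]=\mathbb E\nabla_gz_k=w\kappa t_k+\tilde O(\delta^{1/2}\bar t_k).$$

Also $z_0=w\operatorname{Sign}(h_0)$ with $h_0=\alpha+g^\top t_0$, so $\mathbb E[gz_0]=w\kappa t_0/|b_0|$. Summing over the outliers,

$$\mathbb E\,G^\top(z_k-z_0)=K(t_k-t_0)+\tilde O(L\delta^{1/2}\bar t_k).$$

It remains to bound the fluctuation. In a given row, $z_k\ne z_0$ requires $|h_0|\le|h_k-h_0|+\bar\chi$. Given $(\xi,g)$, this has probability at most $|h_k-h_0|+\bar\chi$. By Cauchy–Schwarz, the vectors $g(z_k-z_0)$ satisfy the hypothesis of (6) with $\theta\lesssim\delta$. Taking $x=\ell^9c$, the fluctuation is

$$\tilde O\big(\sqrt{L\delta c}+c\big)=\tilde O(L\delta^{1/2}\sigma),$$

except with probability $2\cdot5^ce^{-\ell^9c}$. For $p_2$ large, (G3) then holds even with the halved threshold.

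Since $D>\ell^{10}c$, the three failure probabilities sum to at most $\exp(-\ell^9c/2)$. ∎

### 6.5. Proof of Theorem 1

By Lemma 2, a run with $\tan\phi_k\ge\tau$ reaches $\mathcal V^\perp$ within $C(1+\gamma)\log L$ further steps and stays there. So assume that $\tan\phi_0<\tau$. Define

$$t_*=\frac1\beta\Big(\frac{G^\top z_0}K-t_0\Big),\qquad\Delta_k=t_k-t_* .$$

The mean of $G^\top z_0$ is $Kt_0/|b_0|$. By (6), w.h.p. $|t_*|\lesssim\sigma+\delta^2|t_0|$, and hence $|t_*|\lesssim\sigma+\delta^2|\Delta_0|$. The last block of (8) reads $G^\top z_k=\mu_kt_{k-1}$. Combining it with Proposition 1 gives, at every early step,

$$|\Delta_k-\lambda\Delta_{k-1}|\le\varepsilon\Big(\sigma+\max_{j\le k}|\Delta_j|\Big),\qquad\varepsilon=\ell^{p_3}\delta^{1/2},\tag{20}$$

with $p_3$ absolute. Thus the iterates are repelled from the random point $t_*$, whereas in the continuous recursion they are repelled from $0$.

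We next show that $t_0$ is unlikely to be close to $t_*$. Given $Ab_0$, the vector $G^\top z_0$ is Gaussian, with covariance

$$\sum_{\rm out}w_i^2\Big(I-\frac{t_0t_0^\top}{|b_0|^2}\Big)\succeq\frac M2I.$$

So $\Delta_0$ has conditional covariance $\succeq I/(8L\beta^2)$. Bounding its density on a ball gives

$$\Pr(|\Delta_0|\le s\sigma)\le\min\{1,(C\beta s)^c\}\le C\beta s.\tag{21}$$

Except with probability $\tilde O(\delta^{1/2})$, we therefore have $|\Delta_0|\ge\ell^2\varepsilon\sigma\ge1/L$.

Suppose inductively that $|\Delta_0|\le\dots\le|\Delta_{k-1}|$. Then (20) first gives $|\Delta_k|\le2\lambda|\Delta_{k-1}|$, and next

$$|\Delta_k-\lambda\Delta_{k-1}|\le\varepsilon\Big(\frac\sigma{|\Delta_0|}+2\lambda\Big)|\Delta_{k-1}|\le\frac\beta2|\Delta_{k-1}|.\tag{22}$$

So $|\Delta_k|$ grows by a factor of at least $1+\beta/2$ at each early step. Since $|\Delta_k|\le1$ at these steps, there are at most $C(1+\gamma)\log L<T$ of them. The last one, $a$, must satisfy $\tan\phi_a\ge\tau$, and Lemma 2 applies. The total failure probability is $\tilde O(\delta^{1/2})$, which is at most $\ell^p(D/L)^{1/4}$. ∎

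### 6.6. Proof of Theorem 2

Constants may now depend on the bounds for $\gamma$. Put $y_k=\tan\phi_k$, and let $a$ be the first index with $y_a\ge\tau$.

The first paragraph of the proof of Lemma 3 gives a constant $y^\circ>0$ such that $y_{k-1}\le y^\circ$ implies $\phi_k<\pi/2$. After decreasing $y^\circ$, equation (7) gives

$$y_k=\lambda y_{k-1}\big(1+O(y_{k-1}^2+\eta/y_{k-1})\big)\qquad\text{for }\tau\le y_{k-1}\le y^\circ .$$

By Lemma 2, the $y_k$ grow geometrically. Hence the correction factors are bounded below, and their deviations from $1$ have a bounded sum. Once $y_k>y^\circ$, Lemma 2 leaves only $O(1)$ further steps. Therefore

$$k_*=a+\frac{\log(1/\sin\phi_a)}{\log\lambda}+O(1).\tag{23}$$

If $a=0$, then $\sigma=o(\sin\phi_0)$, and (23) is (5).

Otherwise, Chebyshev's inequality gives $|t_*|=O_P(\sigma)+o(|t_0|)$. Together with (21), this yields

$$\log|\Delta_0|=\log(\sin\phi_0+\sigma)+O_P(1).$$

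Since $\sigma/|\Delta_0|=O_P(1)$ and $T\varepsilon\to0$, equation (22) gives $|\Delta_a|=(1+o_P(1))\lambda^a|\Delta_0|$. Finally, $|t_*|=o_P(\tau)$, so $|\Delta_a|=(1+o_P(1))\sin\phi_a$. Substituting into (23) proves (5). ∎

## 7. Conclusions

On Gaussian data of nearly linear size, the linear programs of DPCP need no initial angle. Sampling noise displaces the repelling set of the recursion from the inlier subspace by about $\sqrt{c/L}$, and the distance of $n_0$ from this displaced set determines the number of steps. We have not optimized the exponent $p$, and our dependence on $\gamma$, although polynomial, does not reach the regime $M\asymp N^2$ of [4]. Reaching that regime from an arbitrary start, and treating unit-norm data without rescaling, remain open.

## References

[1] M. C. Tsakiris and R. Vidal. Dual principal component pursuit. *ICCV Workshops*, 2015.

[2] H. Späth and G. A. Watson. On orthogonal linear $\ell_1$ approximation. *Numerische Mathematik*, 51, 1987.

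[3] M. C. Tsakiris and R. Vidal. Dual principal component pursuit. *Journal of Machine Learning Research*, 19, 2018. arXiv:1510.04390.

[4] Z. Zhu, Y. Wang, D. P. Robinson, D. Q. Naiman, R. Vidal, and M. C. Tsakiris. Dual principal component pursuit: Probability analysis and efficient algorithms. arXiv:1812.09924, 2018.

[5] P. Giampouras, B. D. Haeffele, and R. Vidal. Implicit bias of projected subgradient method gives provable robust recovery of subspaces of unknown codimension. arXiv:2201.09079, 2022.

[6] G. Lerman, K. Li, T. Maunu, and T. Zhang. Global convergence of iteratively reweighted least squares for robust subspace recovery. arXiv:2506.20533, 2025.

[7] Y. Chen, Y. Chi, J. Fan, and C. Ma. Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval. *Mathematical Programming*, 176, 2019.

[8] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325, 2014.

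[9] M. Celentano, C. Cheng, A. Pananjady, and K. A. Verchand. State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees. arXiv:2507.19611, 2025.

[10] J. Zhang and S. Li. State evolution and universality of iterated linear programs for the binary perceptron. arXiv:2611.04294, 2026.

[11] A. Panahi. A Gaussian comparison theorem for training dynamics in machine learning. arXiv:2603.09310, 2026.

[12] A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.

[13] P. Wang, M. Díaz, and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.

[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[15] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
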